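# Exact Learning Rates of Least-Squares Regression With Many Hypotheses and Strongly Mixing Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study regression over $N$ bounded hypotheses from $m$ non-identical samples whose $\alpha$-mixing coefficients decay like $k^{-\gamma}$. Let $m^{-\theta}$ be the learning rate under $\beta$-mixing with the same decay, and write $\log_2N=\frac{\tau\gamma}{2}\log_2^2m$. For every $0<\tau<1$ we prove that the minimax exponent is exactly $\theta\sqrt{1-\tau}$, and that a median-of-means algorithm attains it. The worst-case exponent of least squares is exactly $\min\{\theta\sqrt{1-\tau},\,1-\sqrt\tau\}$. Thus $\alpha$-mixing gives the same exponent as $\beta$-mixing for polynomially many hypotheses, while beyond an explicit value of $\tau$ least squares is suboptimal by a power of $m$. The upper bounds come from a multiscale count of the deviating hypotheses. The lower bounds hold for stationary samples.

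**INDEX TERMS** Regression function, strong mixing, maximal inequality, median of means, minimax learning rate.

## I. INTRODUCTION

Let $X$ be a measurable space and let $\rho$ be a probability distribution on $Z=X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Put
$$\mathcal E(f)=\int_Z(f(x)-y)^2d\rho .$$
Let $\mathcal H$ be a set of $N$ measurable functions from $X$ to $[-1,1]$, and let $f_{\mathcal H}$ minimize $\mathcal E$ over $\mathcal H$. We measure the quality of $f$ by its excess error $\mu_f=\mathcal E(f)-\mathcal E(f_{\mathcal H})$. If $f_\rho\in\mathcal H$, this equals $\|f-f_\rho\|_{\rho_X}^2$.

Given samples $z_t=(x_t,y_t)$, $1\le t\le m$, the least-squares algorithm is
$$f_z=\arg\min_{f\in\mathcal H}\mathcal E_z(f),\qquad \mathcal E_z(f)=\frac1m\sum_{t=1}^m(f(x_t)-y_t)^2. \tag{1}$$
We also use the min-max median-of-means algorithm of Lecué and Lerasle [13]; see also [14]. Choose a block length $a_m$, let $b_m$ be the largest odd integer not exceeding $m/a_m$, and let $\mathcal E_j$ be the empirical error on the $j$th block of consecutive samples. Set
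$$\tilde f_z=\arg\min_{f\in\mathcal H}\ \max_{f'\in\mathcal H}\ \operatorname*{median}_{j\le b_m}\{\mathcal E_j(f)-\mathcal E_j(f')\}. \tag{2}$$

Guo and Ye [1] analyzed $l^q$-regularized least squares for polynomially $\beta$-mixing, non-identical samples by the independent blocks of Yu [2]. Their exponents are capped by $\gamma/(\gamma+1)$. They recall the view that $\beta$-mixing is the right assumption for such analyses, and they close by asking about other conditions, including $\alpha$-mixing. Sharper results under $\beta$-mixing appear in [3], [4].

Under $\alpha$-mixing, independent blocks cannot be used for all hypotheses at once. Kernel methods avoid this difficulty through their Hilbert space structure [5]–[7]. For general hypothesis sets, exponential decay permits a union bound [8]–[10]. Under polynomial decay, a union bound over the scalar inequalities of [11], [12] produces the term $(N/m^\gamma)^{1/(1+\gamma)}$, which is vacuous for $N\ge m^\gamma$. Median-of-means estimators for $\alpha$-mixing data have recently been studied in [15].

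*Definition 1:* Let $\sigma_i^j$ be the $\sigma$-algebra generated by $z_i,\dots,z_j$, and put
$$\alpha(k)=\sup_j\ \sup_{A\in\sigma_1^j,\ A'\in\sigma_{j+k}^\infty}|P(A\cap A')-P(A)P(A')|.$$
The samples are polynomially $\alpha$-mixing if, for some $\alpha_0,\gamma>0$,
$$\alpha(k)\le\alpha_0k^{-\gamma},\qquad k\ge1. \tag{3}$$

The conditional law of $y_t$ given $x_t$ is $\rho(\cdot|x_t)$, but the law of $x_t$ may depend on $t$. With $g_f(x,y)=(f(x)-y)^2-(f_{\mathcal H}(x)-y)^2$, we assume that for some $D>0$ and $0<\varrho<1$,
$$|\mathbb Eg_f(z_t)-\mu_f|\le D\varrho^t,\qquad f\in\mathcal H,\ t\ge1. \tag{4}$$
This holds if the marginals converge exponentially in the dual of a Hölder space, as in [1], [16], and $\mathcal H\cup\{f_\rho\}$ is bounded in that Hölder space.

We determine the exact learning exponents under (3) and (4). Section II states the results, and Section III bounds the errors. Section IV proves the rates and their optimality. Section V discusses regularization and what remains open.

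## II. MAIN RESULTS AND ERROR DECOMPOSITION

Logarithms are to base 2, and $L=\log m$. Fix $0<\tau<1$ and assume the capacity condition
$$N\le N_m:=\big\lfloor2^{\tau\gamma L^2/2}\big\rfloor. \tag{5}$$
We treat two cases together.

- **Case A:** $f_\rho\in\mathcal H$, an algorithm may return any function, and $\theta=\frac{\gamma}{\gamma+1}$.
- **Case B:** $f_\rho$ is arbitrary, an algorithm must return a member of $\mathcal H$, and $\theta=\min\{\frac12,\frac{\gamma}{\gamma+1}\}$.

Define
$$\theta_{\rm opt}=\theta\sqrt{1-\tau},\qquad\theta_{\rm LS}=\min\{\theta\sqrt{1-\tau},\ 1-\sqrt\tau\}.$$
Throughout, $m$ is sufficiently large. This requirement, the constants $c,C>0$ and all $O$ and $o$ terms depend only on fixed numerical parameters. They never depend on $\mathcal H$ or on the process.

**Theorem 1:** Assume (3)–(5).

(i) If $0<\vartheta<\theta_{\rm LS}$, then $\mu_{f_z}\le m^{-\vartheta}$ with confidence $1-m^{-c}$.

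(ii) If $0<\vartheta<\theta_{\rm opt}$ and $a_m=\lceil m^\nu\rceil$ with $\vartheta/\theta<\nu<\sqrt{1-\tau}$, then $\mu_{\tilde f_z}\le m^{-\vartheta}$ with confidence $1-m^{-c}$.

**Theorem 2:** Fix $\alpha_0,\gamma,\tau$ and one of the two cases.

(i) Let $\vartheta>\theta_{\rm opt}$. There is a set $\mathcal H$ of size $N_m$ with the following property. For every algorithm, some strictly stationary process satisfying (3) makes its excess error exceed $m^{-\vartheta}$ with probability $1-o(1)$.

(ii) For the algorithm (1), the same conclusion holds for every $\vartheta>\theta_{\rm LS}$.

Letting $\tau\to0$ shows that least squares has rate $m^{-\theta+o(1)}$ whenever $\log N=o(L^2)$, for every $\gamma>0$. Under $\beta$-mixing, independent blocks give that rate throughout (5). Under $\alpha$-mixing, every $\tau>0$ lowers the exponent.

Least squares attains the minimax exponent if and only if
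$$\sqrt\tau\le\frac{1-\theta^2}{1+\theta^2}.$$
For example, if $\gamma=1$ and $\tau=16/25$, the minimax exponent is $3/10$ and that of least squares is $1/5$.

The proof also gives a maximal inequality, for which (4) is not needed.

**Theorem 3:** Assume (3) and (5), and take $\theta$ as in Case B. For measurable $h_1,\dots,h_N:Z\to[-1,1]$ and $0<\vartheta<\theta_{\rm LS}$, with confidence $1-m^{-c}$,
$$\max_{i\le N}\Big|\frac1m\sum_{t=1}^m\big(h_i(z_t)-\mathbb Eh_i(z_t)\big)\Big|\le m^{-\vartheta}.$$
This statement is false for every $\vartheta>\theta_{\rm LS}$.

We now decompose the error. A *window* is a finite interval of integers. Put
$$\xi_{t,f}=\tfrac16\big(\mu_f/2-g_f(z_t)\big)\quad\text{for }L^2<t\le m,$$
and $\xi_{t,f}=0$ for all other $t\in\mathbb Z$. Since $|g_f|\le4$ and $0\le\mu_f\le4$, we have $\xi_{t,f}\le1$. For windows $I$ and $W$, let
$$S_f(I)=\sum_{t\in I}\xi_{t,f},\qquad S_f^*(W)=\max_{I\subset W}S_f(I).$$
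For every window $I\subset[1,m]$,
$$\tfrac12|I|\mu_f\le\sum_{t\in I}g_f(z_t)+6S_f(I)+6L^2. \tag{6}$$
The algorithm controls the first term on the right. The second is the sample error. The third is the drift error, which pays for the first $L^2$ samples. After those samples, (4) gives
$$|\mathbb Eg_f(z_t)-\mu_f|\le1/m. \tag{7}$$

## III. ESTIMATES FOR THE ERROR BOUNDS

### A. ESTIMATES FOR A SINGLE HYPOTHESIS

We use the inequality of Rio and Liebscher [12, Theorem 2.1]. Let $X_1,\dots,X_l$ be centered, with $|X_t|\le b$ and mixing coefficients $\alpha$. Let $1\le a\le l$ be an integer, and suppose every sum of at most $a$ consecutive terms has variance at most $av$. For $\epsilon>4ab$,
$$P\Big(\Big|\sum_tX_t\Big|>\epsilon\Big)\le4\exp\Big(-\frac{\epsilon^2}{64lv+\frac83\epsilon ab}\Big)+\frac{4l}{a}\alpha(a). \tag{8}$$

**Proposition 1:** Fix $\delta>0$. If $f\in\mathcal H$, $|W|=n\le2m$ and $s\ge m^\delta n^{1-\theta}$, then $P(S_f^*(W)\ge s)\le m^{-\delta}$.

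*Proof:* Put $u=s/(3L)$ and $a=\lfloor u/L^2\rfloor$. Let $I\subset W\cap(L^2,m]$ be a window of length $l$. By (7), the event $S_f(I)\ge u$ forces $l\ge u$ and
$$\sum_{t\in I}\big(\mathbb Eg_f(z_t)-g_f(z_t)\big)>\epsilon:=u+l\mu_f/2 .$$
We claim that (8) applies with $b=8$ and $lv\le\epsilon^2/L^2$.

Covariances at lag $j\ge1$ are at most $64\alpha(j)$ in absolute value. So we may take $v=CLu^{2-r}$, where $r=\min\{2,1+\gamma\}$. In Case B, and in Case A with $\gamma\le1$, we have $r=1/(1-\theta)$. Then $l\le n\le(3Lm^{-\delta}u)^r$, and the claim follows.

In Case A with $\gamma>1$, we have $g_f^2\le16(f-f_\rho)^2$, and hence $\mathbb Eg_f(z_t)^2\le16\,\mathbb Eg_f(z_t)$. Put $\bar\mu=\mu_f+1/m$. The covariances are at most $C\min\{\bar\mu,j^{-\gamma}\}$, so we may take $v=C\bar\mu^{1-1/\gamma}$. Since $l\bar\mu\le2\epsilon$,
$$lv\le Cn^{1/\gamma}\epsilon^{1-1/\gamma}\le C\epsilon^2(n/u^{1+\gamma})^{1/\gamma}\le\epsilon^2/L^2 .$$

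In both cases, therefore, $P(S_f(I)\ge u)\le4e^{-cL^2}+L^Cls^{-1-\gamma}$. Every window in $W\cap(L^2,m]$ is a disjoint union of at most $3L$ dyadic intervals. The dyadic intervals in $W$ have total length at most $3Ln$. Thus
$$P(S_f^*(W)\ge s)\le CLme^{-cL^2}+L^Cns^{-1-\gamma}.$$
Since $(1-\theta)(1+\gamma)\ge1$, we have $ns^{-1-\gamma}\le m^{-\delta(1+\gamma)}$, which finishes the proof. ∎

### B. ESTIMATES FOR THE SAMPLE ERROR

Proposition 1 is too weak for a union bound. Instead we count the deviating hypotheses, and show that doubling a deviation at time scale $n$ reduces their number by a factor of about $n^{\gamma}$.

In this subsection $(\xi_{t,i})_{i\le N}$, $t\in\mathbb Z$, is any sequence of random vectors with $\xi_{t,i}\le1$ and mixing coefficients $\tilde\alpha$. Define $S_i$ and $S_i^*$ as above, and put
$$\mathcal N(W,s)=\#\{i:S_i^*(W)\ge s\}.$$

We need the covariance inequality of Dehling and Philipp [17, Lemma 2.2]. If $U$ and $V$ take values in the unit ball of a separable Hilbert space, and their $\sigma$-algebras have strong mixing coefficient at most $\alpha$, then
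$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\alpha. \tag{9}$$

Divide a window $W$ into $K$ consecutive *cells* of length $l$. A *segment* is a union of consecutive cells. Segments are *separated* if a whole cell lies between any two of them. A *property* assigns to each segment $J$ an event $A(J)$, determined by $(\xi_t)_{t\in J}$ and increasing in $J$. Fix an integer $R\ge1$ and a number
$$\omega\ge2^{-R}+2K\tilde\alpha(l).$$
The first lemma is a stopping argument in the manner of Hoffmann-Jørgensen [18].

**Lemma 1:** If $P(A(W))\le1/2$, the probability that $A$ holds on $R$ separated segments is at most $\omega$.

*Proof:* Let $p_r$ be the probability for $r$ segments. Let $E_j$ be the event that $j$ is the least index for which the first $j$ cells contain $r$ such segments. If there are $r+1$ segments, then some $E_j$ occurs and $A$ holds on the union of cells $j+2,\dots,K$. The $E_j$ are disjoint, so $p_{r+1}\le p_r/2+K\tilde\alpha(l)$. Iterate from $p_1\le1/2$. ∎

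**Lemma 2:** Let $A_1,\dots,A_N$ be properties such that $P(A_i(W))\le1/2$ for all $i$ and
$$P\big(\#\{i:A_i(W)\text{ holds}\}>M\big)\le1/4.$$
Let $d\ge1$ be an integer. With confidence $1-\omega$, at most $K^2(24dK\omega)^dM$ of the properties hold on $R^22^d$ separated segments.

*Proof:* Let $V_h(J)$ be the set of $i$ for which $A_i$ holds on $R2^h$ separated segments inside $J$. Let $e_h(J)\in\mathbb R^N$ be its indicator vector divided by $|V_h(J)|^{1/2}$, or zero if the set is empty. By the Cauchy–Schwarz inequality and Lemma 1,
$$\|\mathbb Ee_h(J)\|^2\le\sum_iP(i\in V_h(J))\,\mathbb E[e_h(J)_i^2]\le\omega .$$
For a cell $G$, let $G^-$ and $G^+$ be the parts of $W$ before and after it. Put
$$Q_h=\sum_G\langle e_h(G^-),e_h(G^+)\rangle .$$
By (9), $\mathbb EQ_h\le K(10\tilde\alpha(l)+\omega)\le6K\omega$.

Each member of $V_{h+1}(W)$ lies in $V_h(G^-)\cap V_h(G^+)$ for some $G$. Both of these sets are contained in $V_h(W)$. Hence
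$$|V_{h+1}(W)|\le Q_h|V_h(W)|.$$
By Markov's inequality, with probability at least $3/4$ we have $Q_h\le24dK\omega$ for all $0\le h<d$. Setting $M'=(24dK\omega)^dM$, we obtain $P(|V_d(W)|>M')\le1/2$.

The condition $|V_d(J)|>M'$ is itself a property. By Lemma 1, with confidence $1-\omega$ it does not hold on $R$ separated segments. Work on this event, and suppose $A_i$ holds on $R^22^d$ separated segments. Grouping them consecutively gives $R$ separated segments $J$ with $i\in V_d(J)$. At least one has $|V_d(J)|\le M'$. There are at most $K^2$ segments, so there are at most $K^2M'$ such indices $i$. ∎

We iterate Lemma 2 with the parameters
$$d=\lceil L^{1/3}\rceil,\qquad R=2^{\lceil2\log L\rceil},\qquad B=R^22^d,\qquad K=2^{d^2}.$$
All of them are $m^{o(1)}$, and $K>9B$. A *state* is a pair $(s,n)$ in which $s>0$ and $n\in[1,2m]$ is a power of two.

**Proposition 2:** Fix $\delta,\alpha_1>0$. Let $\mathcal R$ be a set of states $(s,n)$, each of which satisfies:

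(a) $s\le n$ and $s^{1+\gamma}\ge m^\delta n$;

(b) $\tilde\alpha(n/K)\le\alpha_1(n/K)^{-\gamma}$;

(c) $P\big(S_i^*(W)\ge s/(9B)\big)\le1/2$ for all $i$ and all windows $W$ of length $n$.

Given a state $(s_0,n_0)$, put
$$\Gamma=\inf\Big\{\log^2\frac{s_0n}{s}-\log^2n:\ (s,n)\notin\mathcal R,\ \ 1\le\frac ns\le2^{L^{3/4}}\frac{n_0}{s_0}\Big\}.$$
Then for each window $W$ of length $n_0$, with confidence $1-m^{-\delta/2}$,
$$\mathcal N(W,s_0)\le N\,2^{-\gamma\Gamma/2+o(L^2)}.$$

*Proof:* By (a), states in $\mathcal R$ have $n\ge m^{\delta/\gamma}>K$. Put $s'=s/(9B)$ and $\omega_n=3\alpha_1K^{1+\gamma}n^{-\gamma}$. By (b), $\omega_n\ge2^{-R}+2K\tilde\alpha(n/K)$.

Outside $\mathcal R$, set $\pi(s,n)=0$, and set $M(s,n)=0$ if $s>n$ and $M(s,n)=N$ otherwise. On $\mathcal R$, define recursively
$$\begin{aligned}\pi(s,n)&=K\pi(s',n/K)+\omega_n,\\ M(s,n)&=KM(s',n/K)+K^2(24dK\omega_n)^dB\,M(s',2n/B).\end{aligned} \tag{10}$$

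*Step 1: the size of $\pi$.* Expanding the first recursion gives terms
$$K^j\omega_{n/K^j}=3\alpha_1K^{1+\gamma}\,n\,(n/K^j)^{-1-\gamma},\qquad j=O(L^{1/3}).$$
Each comes from a state in $\mathcal R$, so $n/K^j\ge s(9B)^{-j}\ge sm^{-o(1)}$. By (a),
$$\pi(s,n)\le m^{o(1)}ns^{-1-\gamma}\le m^{-\delta/2}. \tag{11}$$

*Step 2: the counting bound.* We prove by induction on $n$ that, for every window of length $n$,
$$P\big(\mathcal N(W,s)>M(s,n)\big)\le\pi(s,n). \tag{12}$$
This is trivial outside $\mathcal R$. For $(s,n)\in\mathcal R$, divide $W$ into $K$ cells. By induction, except with probability $K\pi(s',n/K)$, at most $KM(s',n/K)$ indices satisfy $S_i^*(G)\ge s'$ for some cell $G$.

Let $i$ be any other index, and suppose $S_i(I)\ge s$ for some $I\subset W$. The whole cells inside $I$ have total sum greater than $s-2s'$. Scan them from the left. Collect cells until their sum reaches $s'$, skip one cell, and start again. Each completed segment, together with the skipped cell, has sum less than $3s'$. The remainder has sum less than $s'$. So at least $3B$ separated segments are completed, and fewer than $B$ of them are longer than $n/B$. Consequently the property
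$$A_i(J):\quad J\text{ contains a window }I'\text{ with }|I'|\le n/B\text{ and }S_i(I')\ge s'$$
holds on $B=R^22^d$ separated segments.

By (c), $P(A_i(W))\le1/2$. Every $I'\subset W$ of length at most $n/B$ lies in one of $B-1$ fixed windows of length $2n/B$. By induction and (11),
$$P\big(\#\{i:A_i(W)\text{ holds}\}>BM(s',2n/B)\big)\le Bm^{-\delta/2}\le1/4 .$$
Lemma 2 now gives (12).

*Step 3: the size of $M$.* Expand $M(s_0,n_0)$ as a sum over paths $(s_j,n_j)_{0\le j\le r}$ that stop on leaving $\mathcal R$. Call the move $n\mapsto n/K$ *fast* and the move $n\mapsto2n/B$ *slow*. A path has $r=O(L^{2/3})$ moves, of which $O(L^{1/3})$ are fast. There are $2^{O(L^{2/3})}$ paths.

A path contributes only if $s_r\le n_r$. A slow move from $n_j$ has weight $2^{O(L)}n_j^{-\gamma d}$, so the contribution is at most
$$N\,2^{O(L^{5/3})}\prod_{j\ \rm slow}n_j^{-\gamma d}.$$
The ratio $n_j/s_j$ decreases in a fast move and is multiplied by $18$ in a slow move. Hence $(s_r,n_r)$ is one of the states in the definition of $\Gamma$. For the same reason, with $h=\log(9B)=d+O(\log L)$,
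$$\log n_j\ge\log n_r+(r-j)h-O(L^{2/3}).$$
Including the fast moves and replacing $d$ by $h$ changes $\sum_{\rm slow}d\log n_j$ by $o(L^2)$. Therefore
$$\begin{aligned}\sum_{j\ \rm slow}d\log n_j&\ge\sum_{j<r}h\big(\log n_r+(r-j)h\big)-o(L^2)\\&\ge\tfrac12\big[(\log n_r+rh)^2-\log^2n_r\big]-o(L^2).\end{aligned}$$
Since $rh=\log(s_0/s_r)$, the bracket is at least $\Gamma$. Together with (11) and (12), this proves the proposition. ∎

## IV. ESTIMATES FOR THE LEARNING RATES

### A. UPPER BOUNDS

Let $W\supset[1,m]$ be a window whose length $n_0\in[m,2m)$ is a power of two.

*Proof of Theorem 1(i):* Choose $\vartheta<e_0<\theta_{\rm LS}$. For a small $\delta>0$, take
$$s_0=m^{1-e_0},\qquad\mathcal R=\{(s,n):m^{2\delta}n^{1-\theta}\le s\le n\}.$$
Condition (a) follows from $(1-\theta)(1+\gamma)\ge1$, condition (b) from (3), and condition (c) from Proposition 1.

A state in the definition of $\Gamma$ has $n/s=m^e$ with $0\le e\le e_0+o(1)$. Since it lies outside $\mathcal R$, it has $\log n<L(e+2\delta)/\theta$. Thus
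$$\frac{\Gamma}{L^2}\ge\min_{0\le e\le e_0}\Big\{(1-e_0+e)^2-\frac{e^2}{\theta^2}\Big\}-O(\delta)-o(1).$$
The expression in braces is concave in $e$, because $\theta<1$. Its endpoint values are $(1-e_0)^2$ and $1-e_0^2/\theta^2$. Both exceed $\tau$, because $e_0<\theta_{\rm LS}$.

For small $\delta$, Proposition 2 and (5) therefore give $\mathcal N(W,s_0)<1$. That is, with confidence $1-m^{-\delta/2}$,
$$\max_{f\in\mathcal H}S_f^*(W)<m^{1-e_0}. \tag{13}$$
Since $\sum_tg_{f_z}(z_t)\le0$, (6) yields $\mu_{f_z}\le12m^{-e_0}+12L^2/m\le m^{-\vartheta}$. ∎

*Proof of Theorem 1(ii):* Choose $\delta>0$ such that
$$2\delta\le\gamma\nu,\qquad(\nu+\delta)^2<1-\tau,\qquad\theta\nu-2\delta>\vartheta .$$
Call a block $I$ *bad* for $f$ if $S_f(I)\ge m^{2\delta}a_m^{1-\theta}$. By Proposition 1, this has probability at most $m^{-2\delta}$. Let $\chi_{t,f}$ be the indicator that $t$ lies in a block that is bad for $f$. The sequence $\chi$ has $\tilde\alpha(k)\le2^\gamma\alpha_0k^{-\gamma}$ for $k\ge4a_m$.

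Apply Proposition 2 to $\chi$, with
$$s_0=m/4,\qquad\mathcal R=\{(s,n):n\ge m^{\nu+\delta},\ m^{-\delta}n\le s\le n\}.$$
Condition (a) holds because $s^{1+\gamma}/n\ge m^{\gamma\nu-\delta}$. Condition (b) holds because $n/K\ge4a_m$. Markov's inequality bounds the probability in (c) by $9Bm^{-\delta}$.

A state in the definition of $\Gamma$ has $n/s=m^{o(1)}$, so it must have $n<m^{\nu+\delta}$. Hence $\Gamma\ge(1-(\nu+\delta)^2-o(1))L^2$, and again $\mathcal N(W,s_0)<1$ with confidence $1-m^{-\delta/2}$.

On this event, fewer than half of the blocks are bad for each $f$. Put $\epsilon=7m^{2\delta}a_m^{-\theta}$. By (6),
$$\operatorname*{median}_j\{\mathcal E_j(f)-\mathcal E_j(f_{\mathcal H})\}\ge\mu_f/2-\epsilon,\qquad f\in\mathcal H.$$
The criterion in (2) is thus at most $\epsilon$ at $f_{\mathcal H}$ and at least $\mu_f/2-\epsilon$ at $f$. It follows that $\mu_{\tilde f_z}\le4\epsilon\le m^{-\vartheta}$. ∎

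### B. LOWER BOUNDS

For a sequence, let $\operatorname{cor}(k)$ be the supremum, over $t$, of the correlations between square-integrable functions of its terms up to time $t$ and of its terms from time $t+k$ on. Then $\alpha(k)\le\operatorname{cor}(k)$.

We use the Csáki–Fischer theorem [19, Theorem 5.1]. For countably many independent pairs of $\sigma$-algebras, it says that the maximal correlation of the two joins is the supremum of the maximal correlations of the pairs. In particular, adjoining independent copies of a sequence, or independent i.i.d. noise, does not increase $\operatorname{cor}(k)$.

**Lemma 3:** Let $2\le T\le m$ be an integer and $m^{-\gamma-1}\le\lambda\le1$. There is a strictly stationary $\{0,1\}$-valued sequence $(w_j)_{j\in\mathbb Z}$ such that:

(a) $\operatorname{cor}(k)\le\lambda k^{-\gamma}$ for all $k\ge1$;

(b) $P(w_0=1)\le m^{-2}$;

(c) $\log P(w_1=\dots=w_T=1)\ge-\frac\gamma2\log^2T-\log(1/\lambda)\log T-o(L^2)$;

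(d) $|\mathbb E[w_0FG]|\le2\lambda\|F\|_2\|G\|_2$ whenever $F$ depends on $(w_j)_{j<0}$ and $G$ depends on $(w_j)_{j>0}$.

*Proof:* Put $h=\log(L^2/\lambda)$ and $\psi(u)=\gamma u^2/2+hu$. For $n\ge1$, let
$$Q(n)=m^{-2\gamma-6}\,2^{-\psi(\log n)},\qquad p(n)=Q(n)-Q(n+1).$$
The mean value theorem gives $p(n)\le Q(n)(\gamma\log(2n)+h)/n$.

Let the random set $I$ equal each window of length $n$ that meets $[1,T]$ with probability $p(n)$, and let it be empty otherwise. This is well defined, since
$$\pi:=P(I\ne\emptyset)\le T\sum_nnp(n)=T\sum_nQ(n)\le2m^{-2\gamma-5}.$$
Take independent copies $I_s$, $s\in\mathbb Z$, and put $J_s=s+(I_s\cap[1,T])$. Let $w$ be the indicator of $\bigcup_sJ_s$. It is stationary, and $P(w_0=1)\le T\pi$, which gives (b). The probability in (c) is at least $Q(T)$, which gives (c).

For (a), the Csáki–Fischer theorem reduces the problem to the single set $I\cap[1,T]$. Its past up to $t$ or its future from $t+k$ is trivial unless $1\le t<t+k\le T$. In that case, let $F$ be a function of $I\cap(-\infty,t]$ and $G$ a function of $I\cap[t+k,\infty)$. Subtract constants so that both vanish on the empty set.

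Then $FG=0$ unless $I=[t-a+1,\,t+k+b-1]$ for some $a,b\ge1$. This window has length $n=a+b+k-1$, and its two traces have probabilities $Q(a)$ and $Q(b)$. By the Cauchy–Schwarz inequality,
$$|\mathbb EFG|\le H\|F\|_2\|G\|_2,\qquad H^2=\sum_{a,b\ge1}\frac{p(n)^2}{Q(a)Q(b)}.$$
Put $u=\log(n/a)$ and $v=\log(n/b)$. Then $0\le u,v\le\log n$ and $u+v\ge2$. Moreover,
$$u(\log n-u/2)+v(\log n-v/2)\ge2\log n-16 .$$
This is immediate if $u,v\le4$. If one of them exceeds $4$, its term alone is at least $2\log n$, and the other term is nonnegative. It follows that
$$\frac{Q(n)^2}{Q(a)Q(b)}\le2^{16\gamma-2h}n^{-2\gamma}.$$
Each $n>k$ arises from at most $n$ pairs $(a,b)$, and $k\le m$. So
$$H^2\le C2^{-2h}\sum_{n>k}(\log(2n)+h)^2n^{-1-2\gamma}\le C\lambda^2L^{-2}k^{-2\gamma}.$$
Also $|\mathbb EF|\le\sqrt\pi\|F\|_2$, and likewise for $G$. The correlation is therefore at most $(H+\pi)/(1-\pi)\le\lambda k^{-\gamma}$.

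For (d), note that $1-w_0=\prod_s\mathbf 1\{0\notin J_s\}$. So the bilinear form $\mathbb E[(1-w_0)FG]$ is a restriction of the tensor product of the forms
$$\Phi_s(F,G)=\mathbb E[\mathbf 1\{0\notin J_s\}FG],$$
in which $F$ and $G$ depend on the negative and positive parts of $J_s$. Each $\Phi_s$ has norm at most 1. If $0\notin s+[1,T]$, then $\Phi_s(F,G)=\mathbb EF\,\mathbb EG$.

For each of the other $T$ indices, write $F=F(\emptyset)+F'$ and $G=G(\emptyset)+G'$. Since $J_s$ is an interval, $\Phi_s(F',G')=0$. Both $F'$ and $G'$ vanish outside an event of probability $\pi$. Hence $\Phi_s$ is within $C\sqrt\pi$ in norm of the form $\mathbb EF\,\mathbb EG$. Replacing these $T$ factors one at a time gives
$$|\mathbb E[(1-w_0)FG]-\mathbb EF\,\mathbb EG|\le CT\sqrt\pi\,\|F\|_2\|G\|_2\le\lambda\|F\|_2\|G\|_2 .$$
Combining this with (a) proves (d). ∎

*Proof of Theorem 2(i):* Choose $\sqrt{1-\tau}<\nu<1$ with $\theta\nu<\vartheta$. Put
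$$N=N_m,\qquad n=m^\nu,\qquad T=\lceil2m/n\rceil,\qquad\lambda=n^{-\gamma}/L .$$
Given $i^*\le N$, set $w_{j,i^*}=1$ for all $j$. For $i\ne i^*$, let $(w_{j,i})_j$ be independent copies of the sequence in Lemma 3.

Independently, mark each integer time with probability $1/n$. Define a clock by $j(0)=0$ and $j(t)-j(t-1)=\mathbf 1\{t\text{ is marked}\}$. The marks and the vectors $(w_{j(t),i})_i$ form a stationary process. For a lag $k$, the variable $v=j(t+k)-j(t)$ is binomial with mean $k/n$. Chernoff's bound gives
$$\lambda\,\mathbb E\max\{1,v\}^{-\gamma}\le\lambda\big((2n/k)^\gamma+e^{-k/(8n)}\big)\le CL^{-1}k^{-\gamma}. \tag{14}$$
In both constructions below, the hypotheses are the coordinate functions $f_i(x)=x^{(i)}$. The sample is generated from the marks, the vectors $(w_{j(t),i})_i$ and independent noise, by a rule that does not involve $i^*$.

*Step 1: $i^*$ cannot be identified.* Draw $i^*$ uniformly. With probability $1-o(1)$ we have $j(m)<T$. Reveal the marks and all $w_{j,i}$ with $0\le j<T$. On that event the sample carries no further information about $i^*$, and the posterior is uniform on
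$$\mathcal C=\{i:w_{j,i}=1\text{ for all }0\le j<T\}.$$
By Lemma 3(c), each $i\ne i^*$ belongs to $\mathcal C$, independently, with probability at least
$$2^{-[\frac\gamma2(1-\nu)^2+\gamma\nu(1-\nu)+o(1)]L^2}=2^{-\frac\gamma2(1-\nu^2+o(1))L^2}.$$
Since $1-\nu^2<\tau$, we have $|\mathcal C|\to\infty$ in probability. Thus every procedure identifies $i^*$ with average probability $o(1)$, and hence with probability $o(1)$ for some fixed $i^*$.

*Step 2: the construction for $\theta=\gamma/(\gamma+1)$.* We use rare long repetitions, a familiar source of examples for mixing sequences; compare [20]. Put $l=\lfloor n^{1/(1+\gamma)}/L\rfloor$. Call $t$ *active* if $(t-l,t]$ contains a mark. This has probability $\epsilon\ge l/(2n)=m^{-\theta\nu-o(1)}$.

Let $U_{j,i}=1$ if $w_{j,i}=1$. Otherwise let $U_{j,i}$ be an independent sign, biased so that $\mathbb EU_{j,i}=0$ for $i\ne i^*$. Lemma 3(b) makes this possible. Let $\sigma_j$ be independent fair signs. At active times put
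$$y_t=\sigma_{j(t)},\qquad x_t^{(i)}=y_tU_{j(t),i}.$$
At other times put $x_t=0$ and $y_t=0$.

Then $f_\rho=f_{i^*}$. Whatever $i^*$ is, $\rho_X$ gives mass $1-\epsilon$ to $0$ and spreads mass $\epsilon$ uniformly over $\{\pm1\}^N$. Distinct hypotheses have squared distance $2\epsilon$. An output with excess error below $\epsilon/2$ would therefore identify $i^*$.

To verify (3), modify the samples from time $t+k$ on by ignoring marks at times up to $t$ when deciding activity. This changes nothing if $k\ge l$. If $k<l$, it changes something with probability at most $l/n\le L^{-1}k^{-\gamma}$.

Given the marks, the past and the modified future use clock indices at distance at least $\max\{1,v\}$. By stationarity in $j$, their conditional laws depend only on the marks up to $t$ and on the marks after $t$, respectively. These two sets of marks are independent. So the covariance of a past event and a modified future event equals their mean conditional covariance. Lemma 3(a) and (14) now give $\alpha(k)\le CL^{-1}k^{-\gamma}\le\alpha_0k^{-\gamma}$.

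With Step 1, this settles Case A, and Case B for $\gamma\le1$.

*Step 3: the construction for Case B with $\theta=1/2$.* Put $\epsilon=n^{-1/2}/2$. Given the marks and $w$, let $u_{t,i}$ be independent signs with means $\epsilon w_{j(t),i}$. Let $y_t$ be independent fair signs, and put $x_t^{(i)}=y_tu_{t,i}$. Every $f_i$ with $i\ne i^*$ has excess error at least $2\epsilon(1-m^{-2})>m^{-\vartheta}$. By Step 1, it remains to verify (3).

Condition on the marks. The coordinates $(u_{t,i})_t$ are then independent, so it suffices to bound the maximal correlation for one $i\ne i^*$. If $v\ge1$, it is at most $\lambda v^{-\gamma}$.

Suppose $v=0$, and shift indices so that $j(t)=0$. Let $r$ count the times outside $(t,t+k)$ that have clock index $0$, and put $\Lambda=(1-\epsilon^2)^{-r}$. Let $F$ and $G$ be centered functions of the past and the future of this coordinate, with norm 1. Write $\mathbb E[F|w]=F_{w_0}$ and $\mathbb E[G|w]=G_{w_0}$. Here $F_0,F_1$ depend on $(w_j)_{j<0}$, and $G_0,G_1$ depend on $(w_j)_{j>0}$.

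The likelihood ratio between a fair sign and a sign of mean $\epsilon$, in either direction, has second moment at most $(1-\epsilon^2)^{-1}$. So $F_e^2\le\Lambda\,\mathbb E[F^2|w]$ for $e=0,1$, and likewise for $G_e$. All four functions thus have norm at most $\sqrt\Lambda$. We have
$$\mathbb EFG=\mathbb EF_0G_0+\mathbb E[w_0(F_1G_1-F_0G_0)],\qquad\mathbb EF_0=-\mathbb E[w_0(F_1-F_0)].$$
Lemma 3(d) gives $|\mathbb EF_0|\le4\lambda\sqrt\Lambda$. Parts (a) and (d) then give $|\mathbb EFG|\le9\lambda\Lambda$.

Given $v=0$, the number $r$ is a sum of two independent geometric variables of mean $n$, so $\mathbb E[\Lambda\,|\,v=0]=(4/3)^2$. Averaging over the marks as in Step 2, and using (14), we obtain $\alpha(k)\le CL^{-1}k^{-\gamma}$. ∎

*Proof of Theorem 2(ii):* By part (i), it suffices to treat $\vartheta>1-\sqrt\tau$. Choose $0<\kappa<\sqrt\tau$ with $1-\kappa<\vartheta$. Put
$$T=\lfloor m^\kappa\rfloor,\qquad\epsilon=T/(2m),\qquad\lambda=\min\{1,\alpha_0\}.$$
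For $1\le i<N_m$, take independent copies $(w_{t,i})_t$ and $(w'_{t,i})_t$ of the sequence in Lemma 3. Let $y_t$ be independent fair signs, and put
$$x_t^{(i)}=y_t(w_{t,i}-w'_{t,i}).$$
This process is stationary and satisfies (3). By symmetry, $x_t$ is independent of $y_t$, so $f_\rho=0$.

Let $\mathcal H$ consist of $0$ and the functions $f_i$ that equal $x^{(i)}$ when $x^{(i)}\ne0$ and equal $\sqrt\epsilon$ otherwise. This example belongs to both cases, and every $f_i$ has excess error at least $\epsilon>m^{-\vartheta}$.

Since $\kappa^2<\tau$, Lemma 3(b) and (c) show that with probability $1-o(1)$ some $i$ has $w_{t,i}=1$ on $[1,T]$ and $w'_{t,i}=0$ on $[1,m]$. For the first such $i$,
$$m\big(\mathcal E_z(f_i)-\mathcal E_z(0)\big)\le-T+\epsilon m-2\sqrt\epsilon\sum_{1\le t\le m,\ w_{t,i}=0}y_t .$$
The first two terms add up to $-T/2$. Given $w$ and $w'$, the last term is centered and has variance at most $2T$. So the right side is negative with probability at least $1-8/T$, and then $f_z\ne0$. ∎

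*Proof of Theorem 3:* In Case B, the proof of (13) used only (3), (5), (7) and the bounds $|g_f|\le4$ and $0\le\mu_f\le4$. It therefore applies with $\pm(h_i(z_t)-\mathbb Eh_i(z_t))$ in place of $g_f(z_t)$ and $0$ in place of $\mu_f$. The first $L^2$ terms contribute at most $2L^2$ to each sum. This proves the inequality.

If it held for some $\vartheta>\theta_{\rm LS}$, applying it to the functions $g_f/4$ would give $\mu_{f_z}\le4m^{-\vartheta}$ with confidence $1-m^{-c}$ for stationary samples. This contradicts Theorem 2(ii). ∎

## V. CONCLUSION AND FURTHER DISCUSSION

The minimax exponent $\theta\sqrt{1-\tau}$ says that, to leading order, the number of samples needed for excess error $\epsilon$ satisfies
$$\log^2m=\frac1{\theta^2}\log^2\frac1\epsilon+\frac2\gamma\log N .$$
Least squares needs, in addition, $\log m\ge\log(1/\epsilon)+\sqrt{(2/\gamma)\log N}$. The extra requirement comes from a single short stretch of time on which a wrong hypothesis fits perfectly. Such a stretch can decide a mean, but it does not decide a median.

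Theorem 3 also covers coefficient regularization. Suppose the samples are identically distributed, and let $f_w=\sum_{i\le p}w_i\phi_i$ with $|\phi_i|\le1$ and $(p+1)^2\le N_m$. Take $\vartheta$ as in Theorem 3 and $\lambda=2m^{-\vartheta}$. Applying the theorem to the pairwise products of $y,\phi_1,\dots,\phi_p$ gives $|\mathcal E_z(f_w)-\mathcal E(f_w)|\le\lambda(1+\|w\|_1^2)$ for all $w$. Hence, with confidence $1-m^{-c}$, a minimizer $\hat w$ of $\mathcal E_z(f_w)+\lambda\|w\|_1^2$ satisfies
$$\mathcal E(f_{\hat w})\le\inf_w\big\{\mathcal E(f_w)+2\lambda(1+\|w\|_1^2)\big\}.$$
For polynomially many features, $\vartheta$ can be taken arbitrarily close to $\min\{\frac12,\frac\gamma{\gamma+1}\}$.

Three questions remain. We have not shown that passing from $p$ to $p^2$ is necessary in this application. Our rates are exact only up to factors $m^{o(1)}$. Finally, the block length in (2) uses knowledge of $\gamma$, and we have not studied an adaptive choice.

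## REFERENCES

[1] Q. Guo and P. Ye, "Error analysis of least-squares $l^q$-regularized regression learning algorithm with the non-identical and dependent samples," *IEEE Access*, vol. 6, 2018, doi: 10.1109/ACCESS.2018.2863600.

[2] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, pp. 94–116, 1994.

[3] N. Deb and D. Mukherjee, "Trade-off between dependence and complexity for nonparametric learning: An empirical process approach," arXiv:2401.08978, 2024.

[4] I. Ziemann, S. Tu, G. J. Pappas, and N. Matni, "Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss," arXiv:2402.05928, 2024.

[5] Z.-W. Pan and Q.-W. Xiao, "Least-square regularized regression with non-iid sampling," *J. Stat. Planning Inference*, vol. 139, pp. 3579–3587, 2009.

[6] H. Sun and Q. Wu, "Regularized least square regression with dependent samples," *Adv. Comput. Math.*, vol. 32, pp. 175–189, 2010.

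[7] Z. Sun and S.-B. Lin, "Distributed learning with dependent samples," arXiv:2002.03757, 2020.

[8] D. S. Modha and E. Masry, "Minimum complexity regression estimation with weakly dependent observations," *IEEE Trans. Inf. Theory*, vol. 42, pp. 2133–2145, 1996.

[9] I. Steinwart and A. Christmann, "Fast learning from non-i.i.d. observations," in *Proc. NIPS*, 2009, pp. 1768–1776.

[10] "The empirical process of strongly mixing data," arXiv:2612.26461, 2026, Sec. 3.

[11] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[12] E. Liebscher, "Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation," *Stochastic Process. Appl.*, vol. 65, pp. 69–80, 1996.

[13] G. Lecué and M. Lerasle, "Robust machine learning by median-of-means: Theory and practice," *Ann. Statist.*, vol. 48, pp. 906–931, 2020.

[14] G. Lugosi and S. Mendelson, "Risk minimization by median-of-means tournaments," *J. Eur. Math. Soc.*, vol. 22, pp. 925–965, 2020.

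[15] A. Lovas and M. Tukora, "Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means," arXiv:2610.15974, 2026.

[16] S. Smale and D.-X. Zhou, "Online learning with Markov sampling," *Anal. Appl.*, vol. 7, pp. 87–113, 2009.

[17] H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *Ann. Probab.*, vol. 10, pp. 689–701, 1982.

[18] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, vol. 52, pp. 159–186, 1974.

[19] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surv.*, vol. 2, pp. 107–144, 2005.

[20] P. Doukhan, P. Massart, and E. Rio, "The functional central limit theorem for strongly mixing processes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 30, pp. 63–82, 1994.
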